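# The Depth of Trajectory Refinement in Fully and Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Castro, Panangaden and Precup [2009] characterized bisimulation in Markov Decision Processes as the fixed point of repeated refinement by trajectory equivalence, and asked how many rounds are needed. We show that for $n$ fully observable states the worst case is exactly $\lfloor (n-1)/2\rfloor$. We then extend the characterization to belief states. With $n$ hidden states, finitely many rounds suffice on the entire belief simplex. Their worst-case number, as a function of the number of observations, lies at level $n\pm O(1)$ of the Ackermann hierarchy. We also prove that weak belief bisimilarity is Ackermann-complete, even with one action and two observations.

## 1 Introduction

States of a probabilistic system can be compared through the trajectories they generate, or recursively through bisimulation [Larsen and Skou, 1991; Givan *et al.*, 2003]. Castro *et al.* [2009] connected the two approaches for Markov Decision Processes (MDPs). Their procedure groups states by reward, then repeatedly separates states that generate different distributions over sequences of groups. They proved that its fixed point is bisimilarity, and left the number of rounds open. For Partially Observable MDPs (POMDPs), they defined a strong and a weak bisimilarity on beliefs, and showed that only the strong one agrees with trajectory equivalence.

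Algorithms for comparing beliefs have relied on linear algebra. Trajectory equivalence is decidable in polynomial time [Tzeng, 1992; Doyen *et al.*, 2008]. Jansen *et al.* [2012] describe belief bisimilarity in hidden Markov models by linear equations computed in cubic time, and Hermanns *et al.* [2014] give a linear description of a bisimilarity on distributions for nondeterministic systems. We will see that the weak relation of Castro *et al.* has no such description. For nonlinear problems, the standard tool is a descending chain of algebraic sets. Such chains have Ackermannian length bounds, at a level governed by the number of variables [Moreno Socías, 1992; Benedikt *et al.*, 2017]. For pairs of beliefs over $n$ states, this method gives level $2n+O(1)$.

In this paper we study the number of rounds, which we call the *depth*. For MDPs with $n$ states, the largest depth is exactly $\lfloor (n-1)/2\rfloor$. For POMDPs with at most $n$ states and $m$ observations, the largest depth $N(n,m)$ satisfies

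$$F_{n-31}(m)\le N(n,m)\le F_{n+4}(m)$$

for $n\ge 33$ and all sufficiently large $m$, where $F_i$ is the $i$-th Ackermann function. The upper bound rests on a result about chains of algebraic *equivalence relations*, which halves the level given by the general method. We also settle the complexity of weak belief bisimilarity: it is decidable, but not in primitive recursive time.

Sec. 2 treats MDPs, and Sec. 3 proves the result on chains. Secs. 4 and 5 give the upper and lower bounds for POMDPs. Sec. 6 discusses what remains open.

## 2 Refinement with Fully Observable States

One definition will cover both MDPs and belief MDPs.

**Definition 2.1.** A **labelled process** consists of a set $X$ of states, a finite set $A$ of actions, finitely supported distributions $P(x,a)$ on $X$, and labels $\Lambda(x)$. An equivalence relation $E$ is a **bisimulation** if $xEy$ implies $\Lambda(x)=\Lambda(y)$ and $P(x,a)(C)=P(y,a)(C)$ for every action $a$ and $E$-class $C$. We write $x\sim y$ if some bisimulation relates $x$ and $y$.

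In an MDP, the label of $s$ is the family of reward distributions $(R(s,a))_{a\in A}$.

**Definition 2.2.** For an equivalence relation $E$, let $\Gamma(E)$ relate $x$ and $y$ if $xEy$ and, under every finite action sequence, the sequences of $E$-classes visited from $x$ and from $y$ have the same distribution. Define $\Phi(E)$ in the same way, using only sequences of length one. Let $\equiv_0$ and $\sim_0$ both be equality of labels, and put
$${\equiv_{k+1}}=\Gamma(\equiv_k),\qquad {\sim_{k+1}}=\Phi(\sim_k).$$
The **depth** of the process is the least $k$ with ${\equiv_k}={\sim}$, or $\infty$ if there is none.

The trajectories of Castro *et al.* also record rewards. This gives the same relations $\equiv_k$, because each reward is drawn independently from a distribution fixed by the current class and action. The next lemma is their characterization in the present setting.

**Lemma 2.3.** *We have ${\sim}\subseteq{\equiv_k}\subseteq{\sim_k}$ for all $k$, and $\bigcap_k{\sim_k}={\sim}$.*

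*Proof.* Both operators are monotone and $\Gamma(E)\subseteq\Phi(E)$, which gives the second inclusion. A bisimulation $E$ satisfies $\Gamma(E)=E$, by induction on the length of trajectories, which gives the first. Two states have finitely many successors, and on these $\sim_k$ agrees with $\bigcap_j{\sim_j}$ for large $k$. Hence the intersection is a bisimulation. $\square$

**Theorem 2.4.** *The largest depth of an MDP with $n$ states is $\lfloor (n-1)/2\rfloor$. It is attained with one action and deterministic rewards in $\{0,1\}$.*

*Proof.* Let $V_k$ be the space of real functions that are constant on $\equiv_k$-classes, and let $P_a$ be the transition matrix of action $a$. The relation $\equiv_k$ is a bisimulation exactly when $V_k$ is invariant under every $P_a$.

Let $W_k$ be the smallest space that contains $V_k$ and is closed under every $P_a$ and under multiplication by members of $V_k$. It is spanned by the trajectory probabilities
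$$\mathbf 1_{C_0}\,P_{a_1}\big(\mathbf 1_{C_1}\,P_{a_2}(\cdots \mathbf 1_{C_t})\big),$$
where the $C_i$ are $\equiv_k$-classes. Thus $s\equiv_{k+1}s'$ exactly when all members of $W_k$ agree at $s$ and $s'$. In particular, $V_k\subseteq W_k\subseteq V_{k+1}$.

Suppose that the depth is $\ell\ge1$. Every $W_k$ is invariant, while $V_0,\dots,V_{\ell-1}$ are not. Therefore
$$V_0\subsetneq W_0\subsetneq V_1\subsetneq\cdots\subsetneq V_{\ell-1}\subsetneq W_{\ell-1}.$$
The constant functions form an invariant space, so $\dim V_0\ge2$. Counting dimensions gives $n\ge2\ell+1$.

Conversely, let $n=2\ell+1$. Divide the states into a singleton $B_0$ and pairs $B_j=\{s_j,t_j\}$, $1\le j\le \ell$. The reward is 1 in $B_0$ and 0 elsewhere. Put $f_j=\mathbf 1_{s_j}-\mathbf 1_{t_j}$, and let $u$ and $u_j$ be the uniform distributions on all states and on $B_j$. Define the transition distributions by
$$P(s)=u+\frac1n\sum_{j=1}^{\ell}f_j(s)\,(u_{j-1}-u_j).$$

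We claim that, for $k<\ell$, the only non-singleton class of $\equiv_k$ is $B_{k+1}\cup\dots\cup B_\ell$. This is true for $k=0$; assume it for $k$. For $g\in V_k$, the terms with $j\ge k+2$ contribute nothing to $Pg$, so $Pg\in V_k+\mathbb Rf_{k+1}$. The coefficient of $f_{k+1}$ is nonzero for $g=\mathbf 1_{B_k}$. Moreover, $Pf_{k+1}=0$, and $gf_{k+1}$ is a multiple of $f_{k+1}$ for $g\in V_k$. Hence $W_k=V_k+\mathbb Rf_{k+1}$, and the next round splits off exactly $s_{k+1}$ and $t_{k+1}$, as singletons.

The depth is therefore $\ell$. For even $n$, add a copy of a state with no incoming transitions. $\square$

On the belief simplex there are infinitely many classes, so we need a different measure of progress.

## 3 Chains of Algebraic Equivalence Relations

In this section, *closed* means Zariski closed and *component* means irreducible component. A function is *elementary* if it is bounded by a tower of exponentials of fixed height. We use elementary dimension theory and the following standard facts.

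1. For a morphism $f$ of complex algebraic sets, the local dimension of $f^{-1}(f(z))$ at $z$ is upper semicontinuous in $z$ [Grothendieck, 1966, 13.1.3].
2. A general affine subspace of codimension $j$ meets a given $j$-dimensional variety in a nonempty finite set, and misses a given variety of smaller dimension.
3. A set defined by a first-order formula over $\mathbb R$, with arbitrary real coefficients, has a number of connected components that is elementary in the number of variables, the number of polynomials and their degree. This follows from cylindrical decomposition [Basu *et al.*, 2006, Ch. 11].

The **profile** of a closed set lists its number of components in each dimension, highest dimension first. Suppose that $Z'\subsetneq Z$ are closed, and that $p$ is the largest dimension of a component of $Z$ not contained in $Z'$. Then the profiles agree above $p$, and that of $Z'$ is smaller at $p$. Profiles therefore decrease lexicographically along a chain; see Novikov and Yakovenko [1999].

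For relations on $\mathbb C^d$, profiles have $2d+1$ coordinates. For equivalence relations we can make do with $d+2$.

**Theorem 3.1.** *There is a nondecreasing elementary function $\varphi$ with the following property. Let $E_0\supsetneq\dots\supsetneq E_\ell$ be equivalence relations on $\mathbb C^d$, where $E_k$ is the zero set of polynomials of degree at most $\delta_k$. Then there are lexicographically decreasing vectors $r_0>\dots>r_\ell$ in $\mathbb N^{d+2}$ such that the entries of $r_k$ are at most $\varphi(d+\delta_k)$.*

*Proof.* We record where the classes have large dimension, and how a finite set of representatives of each class is identified.

*The vectors.* Write $[x]_k$ for the $E_k$-class of $x$. For $1\le j\le d$, put
$$D_{k,j}=\{x:\ [x]_k\text{ has local dimension at least }j\text{ at }x\}.$$
This set is closed, by Fact 1 applied to the first projection of $E_k$ at the points $(x,x)$. Clearly $D_{k+1,j}\subseteq D_{k,j}$.

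For $k<\ell$, choose $(x_k,y_k)\in E_k\setminus E_{k+1}$. By Fact 2 there are affine subspaces $L_j$ of codimension $j$, $0\le j\le d$, with the following property. Each $j$-dimensional component of each class $[x_k]_k$ meets $L_j$ in a nonempty finite set that avoids the other components of that class. Put
$$Y_k=\bigcup_{j=0}^d\{x\in L_j:\ x\text{ is isolated in }[x]_k\cap L_j\}.$$
By Fact 1 applied to $E_k\cap(L_j\times L_j)$, the set $Y_k$ is constructible. It meets every $E_k$-class in a finite set, and it meets every component of $[x_k]_k$.

Let $G_k$ be the closure of $E_k\cap(Y_k\times Y_k)$. Both projections of the latter set have finite fibres, so $\dim G_k\le d$.

Index the coordinates of $r_k$ by *levels* $d+1,d,\dots,0$. A $p$-dimensional component of $G_k$ contributes 1 at level $p$. For each $j$, a $p$-dimensional component of $D_{k,j}$ contributes 1 at level $p+1$.

*Locality.* Fix $k<\ell$. Let $\Delta$ be the union, over all $j$, of the components of $D_{k,j}$ that are not contained in $D_{k+1,j}$. We claim:

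$(*)$ If $x\notin\Delta$, then every component $C$ of $[x]_k$ through $x$ lies in $[x]_{k+1}$.

Suppose that $C\not\subseteq[x]_{k+1}$. Then $j=\dim C\ge1$, and $C$ lies in a component $W$ of $D_{k,j}$. Choose $y\in C$ on no other component of $[x]_k$. If $y\in D_{k+1,j}$, then $[y]_{k+1}\subseteq[x]_k$ has a component through $y$ of dimension at least $j$, which must be $C$. This gives $C\subseteq[y]_{k+1}=[x]_{k+1}$, a contradiction. So $y\notin D_{k+1,j}$, and $x\in W\subseteq\Delta$. This proves $(*)$.

For $x\notin\Delta$, the classes $[x]_k$ and $[x]_{k+1}$ thus agree near $x$. Hence $Y_k$ and $Y_{k+1}$ agree outside $\Delta$.

*Decrease when $\Delta=\emptyset$.* The sets $D_{k,j}$ and $Y_k$ do not change, so $G_{k+1}\subseteq G_k$. Choose $x,y\in Y_k$ on components of $[x_k]_k$ through $x_k$ and $y_k$, respectively. By $(*)$, $xE_{k+1}x_k$ and $yE_{k+1}y_k$. Therefore $(x,y)\in G_k\setminus E_{k+1}$. Since $E_{k+1}$ is closed, it contains $G_{k+1}$. Thus $G_{k+1}\subsetneq G_k$ and $r_{k+1}<r_k$.

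*Decrease when $\Delta\ne\emptyset$.* Let $p=\dim\Delta$. The contribution of the sets $D_{k,j}$ is unchanged above level $p+1$, and strictly decreases at level $p+1$.

A pair in $E_{k+1}\cap(Y_{k+1}\times Y_{k+1})$ either lies in $G_k$ or has a coordinate in $\Delta$. The pairs of the second kind form a constructible set of dimension at most $p$, because the projections have finite fibres. So all components of $G_{k+1}$ of dimension greater than $p$ lie in $G_k$. On levels $d+1,\dots,p+1$, the contribution of $G_{k+1}$ is therefore lexicographically at most that of $G_k$. Adding the two contributions gives $r_{k+1}<r_k$.

*Size.* By linear dependence, $(\delta_k+1)^{2d}$ polynomials suffice to define $E_k$. Identify $\mathbb C$ with $\mathbb R^2$. Being an isolated point is a first-order condition. A closed set has local dimension at least $j$ at $x$ exactly when $x$ is not isolated in its intersection with any affine subspace through $x$ given by $j-1$ equations. Thus $D_{k,j}$ and $E_k\cap(Y_k\times Y_k)$ have first-order definitions whose size and degree are elementary in $d+\delta_k$.

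A constructible set contains a dense open part of each component of its closure. By Fact 2, the number of $p$-dimensional components is therefore at most the number of isolated points in a general section of the set of codimension $p$. Fact 3 gives the required bound. $\square$

Let $F_1(t)=2t$ and $F_{i+1}(t)=F_i^{(t)}(1)$, where the superscript denotes iteration. These functions are increasing, and $t\le F_i(t)\le F_{i+1}(t)$. We have $F_2(t)=2^t$, and the tower function $F_3$ eventually exceeds every elementary function. The following estimate is of a standard kind; compare Figueira *et al.* [2011].

**Lemma 3.2.** *For every elementary $g$ there is a $t_0$ with the following property. If $t\ge t_0$ and $r_0>\dots>r_\ell$ in $\mathbb N^p$, with the entries of $r_k$ less than $g(t+k)$, then*
$$t+\ell<F_{p+2}^{(2)}(t)\le F_{p+3}(t).$$

*Proof.* Choose $t_0\ge4$ such that $2g(t)+t\le F_3(t)$ for $t\ge t_0$. We prove the first inequality by induction on $p$. If $p=0$, then $\ell=0$. In $\mathbb N^{p+1}$, the sequence splits into at most $g(t)$ blocks on which the first coordinate is constant. Applying the hypothesis to each block in turn gives
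$$t+\ell<F_{p+2}^{(2g(t))}(t)\le F_{p+3}(2g(t)+t)\le F_{p+3}^{(2)}(t).$$
The second inequality follows from $F_{p+3}(t)=F_{p+2}^{(2)}(F_{p+3}(t-2))$ and $F_{p+3}(t-2)\ge t$. $\square$

## 4 Refinement in Partially Observable Markov Decision Processes

Consider a finite POMDP $\langle S,A,P,R,\Omega,O\rangle$ with $|S|=n$ and $|\Omega|=m$. Here $O(s',a)(\omega)$ is the probability of observing $\omega$ on entering $s'$ under action $a$. Put
$$M_{a,\omega}(s,s')=P(s,a)(s')\,O(s',a)(\omega),$$
and write $\langle u\rangle$ for the *mass* of a row vector $u$, the sum of its entries. From a belief $b\in\mathrm{Dist}(S)$, action $a$ produces $\omega$ with probability $\langle bM_{a,\omega}\rangle$. The next belief is then $\tau(b,a,\omega)=bM_{a,\omega}/\langle bM_{a,\omega}\rangle$.

**Definition 4.1.** The **belief process** is the labelled process on $\mathrm{Dist}(S)$ with these transitions. The label of $b$ lists, for each action, the distribution of the reward and the distribution of the next observation. Its bisimilarity is **weak belief bisimilarity**, written $\approx_w$. The depth of the POMDP is the depth of this process.

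This is the relation of Castro *et al.* [2009, Def. 4.5]. Keeping only rewards in the label gives ordinary bisimilarity in the belief MDP. All our results hold for both choices: the upper bounds use only that labels are linear in $b$, and the lower bounds have uniform observation distributions.

**Theorem 4.2.** *There is an absolute constant $t_0$ such that, in every POMDP with $n$ states and $m$ observations,*
$${\equiv_k}={\sim_k}={\approx_w}\qquad\text{for all }k\ge F_{n+4}(\max\{n,m,t_0\}).$$

*Proof.* Let $H=\{x\in\mathbb C^n:\langle x\rangle=1\}$, an affine space of dimension $n-1$. Extend the labels linearly to $H$. Under action $a$, let $x\in H$ put complex weight $\langle xM_{a,\omega}\rangle$ on the point $xM_{a,\omega}/\langle xM_{a,\omega}\rangle$, for each $\omega$ where this weight is nonzero.

Let $E_0$ be equality of labels on $H$. Let $xE_{k+1}y$ if $xE_ky$ and, under each action, $x$ and $y$ put equal total weight on each $E_k$-class. These are equivalence relations, and $E_k$ restricts to $\sim_k$ on beliefs. Once two consecutive relations agree, the sequence is constant.

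We claim that $E_k$ is defined in $H\times H$ by polynomials of degree at most $\delta_k=(4(2m)^{2m})^k$. This holds for $k=0$. Assume it for $k$, and call $u,u'\in\mathbb C^n$ *compatible* if one of them has mass zero, or if $u/\langle u\rangle$ and $u'/\langle u'\rangle$ are $E_k$-related. Compatibility is defined by the polynomials
$$(\langle u\rangle\langle u'\rangle)^{\delta_k+1}\,f\big(u/\langle u\rangle,\,u'/\langle u'\rangle\big),$$
where $f$ ranges over the equations of $E_k$. Their degree is at most $2\delta_k+2$.

Fix $a$, and list the $2m$ vectors $xM_{a,\omega}$ and $-yM_{a,\omega}$. The weights of all classes agree exactly when this list has a partition into blocks, each pairwise compatible and of total mass zero. Indeed, if the weights agree, group the vectors of nonzero mass by class and put the others in singleton blocks. Conversely, in each block of such a partition, the vectors of nonzero mass represent a single class and contribute zero to the difference of its weights.

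There are at most $(2m)^{2m}$ partitions. A union of zero sets is defined by products of their equations, so degree $(2m)^{2m}(2\delta_k+2)\le\delta_{k+1}$ suffices. Intersecting over actions, and with $E_k$, does not raise the degree. This proves the claim.

Now apply Theorem 3.1 to any strictly decreasing initial segment $E_0\supsetneq\dots\supsetneq E_\ell$. It gives a decreasing sequence in $\mathbb N^{n+1}$. For $t\ge\max\{n,m\}$, the entries of the $k$-th vector are less than $g(t+k)$, where
$$g(u)=1+\varphi\big(u+(4(2u)^{2u})^u\big).$$
Lemma 3.2 yields $\ell<F_{n+4}(\max\{n,m,t_0\})$. So $\sim_k$ is constant from this index on, and Lemma 2.3 finishes the proof. $\square$

The bound is independent of the number of actions and of the numerical values of the probabilities.

## 5 A Matching Lower Bound

We first embed random linear recurrences in belief processes. Shrinking a linear map until it fits inside a stochastic one is an idea of Turakainen [1969]. Here we must also keep the number of hidden states independent of the number of observations.

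**Definition 5.1.** A **linear system** with $r$ registers is a list of rational $r\times r$ matrices $(K_\omega)_{\omega\in\Omega}$. It defines a labelled process on $\mathbb R^r$ with one action, in which $z$ moves to $zK_\omega$ for a uniformly random $\omega$. The label of $z$ is its last coordinate.

Multiplication by a nonzero scalar commutes with transitions and preserves equality of labels. It therefore preserves each $\equiv_k$.

**Lemma 5.2.** *Suppose that the matrices of a linear system agree outside a nonempty set $J$ of positions. One can construct in polynomial time a POMDP with $r+2|J|+2$ states, one action, observation set $\Omega$ and rewards in $\{0,1\}$, together with an affine map $D$ from beliefs onto a neighbourhood of $0\in\mathbb R^r$, such that for all $k$,*
$$b\equiv_kb'\iff D(b)\equiv_kD(b').$$
*Consequently, $b\approx_wb'$ if and only if $D(b)\sim D(b')$.*

*Proof.* Write
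$$K_\omega=K+C\sum_{(i,j)\in J}(1+g_{ij}(\omega))\,e_i^{\top}e_j,$$
where $e_1,\dots,e_r$ are the unit row vectors, each $g_{ij}$ has mean zero, and $C$ is large enough that $|g_{ij}|\le1$. Put $e_0=-(e_1+\dots+e_r)$, $\eta=1/(r+1+4|J|)$ and $m=|\Omega|$.

The table defines the states and the POMDP. In the third column, $z=D(s)$, $y=\lambda zK$, $y_0=0$, and $\bar y$ is the mean of $y_0,\dots,y_r$.

| State $s'$ | $D(s')$ | $P(s)(s')$ | $m\,O(s')(\omega)$ |
|---|---|---|---|
| $p_j$, $0\le j\le r$ | $e_j$ | $\eta+y_j-\bar y$ | $1$ |
| $q_{ij}^{\pm}$, $(i,j)\in J$ | $\pm e_j$ | $\eta\pm\lambda Cz_i/2$ | $1+g_{ij}(\omega)$ |
| $*$ | $0$ | $2\lvert J\rvert\eta$ | $1-\lvert J\rvert^{-1}\sum_{J}g_{ij}(\omega)$ |

For small rational $\lambda>0$, both $P(s)$ and $O(s')$ are probability distributions. The reward at $s$ is 1 with probability $(1+D(s)_r)/2$. Extend $D$ linearly to beliefs. Its image contains the convex hull of $e_0,\dots,e_r$, which is a neighbourhood of 0.

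Summing over the table gives
$$\sum_{s'}P(s)(s')\,mO(s')(\omega)=1,\qquad \sum_{s'}P(s)(s')\,mO(s')(\omega)\,D(s')=\lambda D(s)K_\omega .$$
So observations are uniform from every belief, and $D(\tau(b,\omega))=\lambda D(b)K_\omega$.

The stated equivalence holds for $k=0$ by the choice of rewards. Assume it for $k$. After $t$ observations, the image of the belief is $\lambda^t$ times the corresponding state of the linear system. By scale invariance, two observation sequences of equal length, each applied to $b$ or $b'$, give the same sequence of classes exactly when they do so in the linear system. All such sequences are equally likely, so the equivalence holds for $k+1$. The last assertion follows from Lemma 2.3. $\square$

For example, in the system $(u,v)\mapsto(0,\pm u)$, the points $(1,0)$ and $(-1,0)$ are bisimilar to each other but not to their midpoint. A class of $\approx_w$ can thus be non-convex with six hidden states, so linear equations cannot describe it.

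A **reset machine** is a finite directed graph with an initial state, a target state and $d$ counters over $\mathbb N$, initially zero. Each edge increments, decrements or resets one counter, or does nothing. A decrement is blocked at zero.

We simulate such a machine while carrying a hidden sign. An illegal move randomizes the sign without leaving a record, and reaching the target reveals it. This is a linear counterpart of the reduction of Benedikt *et al.* [2017], where an illegal move multiplies the output by zero. The use of coins is related to the disjunction gadget of Chen *et al.* [2012].

First normalize the machine so that every edge $e$ operates on the first counter and then shifts the counters:
$$(x_1,\dots,x_d)\mapsto(x_2,\dots,x_d,\ \theta_ex_1+\iota_e),$$
where $(\theta_e,\iota_e)\in\{(1,1),(1,-1),(0,0),(1,0)\}$. To do so, replace each edge by a path of $d$ edges, performing an operation on counter $i$ at the $i$-th edge. Add an edge from a fresh state to the initial state, and an edge from the target to a fresh state. Number the edges $1,\dots,T$, with these two first and last.

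A *configuration* is a pair $\kappa=(c,x)$, where $c$ is the last edge taken and $x\in\mathbb N^d$. The initial configuration is $\kappa_0=(1,0)$. Let $\operatorname{dist}(\kappa)\in\{1,2,\dots,\infty\}$ be the least length of a run from $\kappa$ that ends with edge $T$.

The linear system has registers $h,c,x_1,\dots,x_d,\alpha,\beta,v$. A vector *encodes* $\kappa$ if $h=1$, the registers $c,x$ hold $\kappa$, and $\alpha,\beta\in\{\pm1\}$. For each edge $e$, define linear forms as follows.

- Let $t_{e,0}=x_1$ if $e$ is a decrement, and $t_{e,0}=h$ otherwise.
- For $1\le j\le T$, let $t_{e,j}=h$ if edge $j$ ends where $e$ starts, and $t_{e,j}=c-jh$ otherwise.

At an encoding of $\kappa$, edge $e$ is enabled exactly when all these forms are nonzero.

An outcome $\omega$ consists of an edge $e$, signs $\sigma,\sigma_0,\dots,\sigma_T$, and a choice $\gamma$ of one of the two registers $\alpha,\beta$. There are $T2^{T+3}$ outcomes. Put $\pi=\prod_{j=0}^T\sigma_j$ and $U=\sum_{j=0}^T\sigma_jt_{e,j}$. The update is
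$$h'=h,\qquad c'=eh,\qquad x'=(x_2,\dots,x_d,\ \theta_ex_1+\iota_eh),$$
$$\alpha'=\sigma h,\qquad \beta'=\sigma\pi\gamma,\qquad v'=3TU+3eh+\mathbf 1_{e=T}\,\pi\gamma .$$
This is linear for each $\omega$. Starting from an encoding, $U$ is an integer, so the new label $v'$ determines $U$ and $e$. If $e=T$, it also determines $\pi\gamma$.

At most eleven matrix entries depend on $\omega$: one for $c'$, two for $x_d'$, one for $\alpha'$, two for $\beta'$ and five for $v'$. Lemma 5.2 therefore gives a POMDP with $(d+5)+22+2=d+29$ states.

**Lemma 5.3.** *If $z,\tilde z$ encode $\kappa$ and have the same label, and $\operatorname{dist}(\kappa)>k$, then $z\equiv_k\tilde z$.*

*Proof.* The case $k=0$ is immediate. Assume the statement for $k$, and let $\operatorname{dist}(\kappa)>k+1$. Then $z\equiv_k\tilde z$. It remains to show that the distribution of the $\equiv_k$-classes of the successive states $z_1,z_2,\dots$ does not depend on the initial values of $\alpha,\beta$. We condition on the first edge $e$.

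Suppose that $e$ is disabled, so that some $t_{e,j}$ is zero. Flipping $\sigma_j$ changes $\pi$ but not $U$. Hence $\pi\gamma$ is a uniform sign, independent of $(U,\sigma)$. The vector $z_1$ is determined by $\kappa,e,U,\sigma$ and $\pi\gamma$, so its distribution does not depend on $\alpha,\beta$.

Suppose that $e$ is enabled and leads to $\kappa'$. Then $e\ne T$ and $\operatorname{dist}(\kappa')>k$. By the induction hypothesis, the class of $z_1$ is determined by its label, and hence by $U$. The vector $z_2$ is determined by $\kappa'$, the second outcome, and the value of the register which that outcome selects from $z_1$. This value is $\sigma$ or $\sigma\pi\gamma$. In either case it is a uniform sign, conditionally on $U$ and the second outcome. Thus the distribution of $(U,z_2)$ does not depend on $\alpha,\beta$.

In both cases, the Markov property gives the claim for the whole trajectory. $\square$

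**Lemma 5.4.** *If $z,\tilde z$ encode $\kappa$ and have different values of $\alpha+\beta$, and $\operatorname{dist}(\kappa)<\infty$, then $z\not\sim\tilde z$.*

*Proof.* We use induction on $\operatorname{dist}(\kappa)$. Let $e$ be the first edge of a shortest run. All $t_{e,j}$ are nonzero, so exactly one choice of $\sigma_0,\dots,\sigma_T$ gives $U$ the value $U^*=\sum_j|t_{e,j}|$.

Call a transition from $z$ or $\tilde z$ *marked* if it has edge $e$, $U=U^*$ and $\gamma=1$. The probability of a marked transition is
$$\frac1{T\,2^{T+1}}\cdot\frac{2+\alpha+\beta}{4},$$
which differs between $z$ and $\tilde z$. It suffices to show that no marked successor of either vector is bisimilar to an unmarked successor of either vector.

If the unmarked transition has $(e,U)$ different from that of the marked one, the labels differ. Otherwise it has the same $\pi$, and $\gamma=-1$. If $e=T$, the labels again differ. If $e\ne T$, both successors encode the same configuration, whose distance is smaller, and they have opposite values of $\alpha'\beta'=\pi\gamma$. So $\alpha'+\beta'$ is 0 for one and $\pm2$ for the other, and the induction hypothesis applies. $\square$

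Let $z^\pm$ encode $\kappa_0$ with $\alpha=\beta=\pm1$ and $v=0$. Choose rational beliefs $b^\pm$ with $D(b^\pm)=\varepsilon z^\pm$ for a small $\varepsilon>0$. Lemmas 2.3 and 5.2–5.4 give the following.

**Corollary 5.5.** *We have $b^+\approx_wb^-$ exactly when the target is unreachable. If it is reachable, the depth of the POMDP is at least $\operatorname{dist}(\kappa_0)$.*

**Theorem 5.6.** *For every $n\ge33$ and all sufficiently large $m$,*
$$F_{n-31}(m)\le N(n,m)\le F_{n+4}(m).$$
*The lower bound holds with one action and rewards in $\{0,1\}$.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound we use the usual weak computation of inverse Ackermann functions; compare Schnoebelen [2010]. In the following programs, a loop is repeated any number of times.

- $I_1$: reset $x_2$; loop {dec $x_1$; dec $x_1$; inc $x_2$}; reset $x_1$; loop {dec $x_2$; inc $x_1$}.
- $I_{i+1}$: reset $x_{i+2}$; loop {$I_i$; inc $x_{i+2}$}; dec $x_1$; reset $x_1$; loop {dec $x_{i+2}$; inc $x_1$}.

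We claim that $I_i$ can turn $x_1=y$ into $x_1=y'$ exactly when $y\ge F_i(y')$. This is clear for $i=1$. In $I_{i+1}$, by induction, $j$ passes through the first loop followed by the decrement are possible exactly when $y\ge F_i^{(j)}(1)=F_{i+1}(j)$. The second loop then produces any $y'\le j$. This proves the claim.

Let $i=n-30$. Consider the machine that increments $x_1$ any number of times, runs $I_i$, and then decrements $x_1$ a further $p\ge1$ times. Its target is reachable, and every run reaching it has length at least $F_i(p)$. It has $i+1$ counters, so the POMDP has $n$ states. The number of observations is $T2^{T+3}\le2^{C_np}$, for a constant $C_n$ depending only on $n$.

Take $p=\lfloor(\log_2m)/C_n\rfloor$. For large $m$ we have $F_i(p-1)\ge F_3(p-1)\ge m$. By Corollary 5.5, the depth is at least
$$F_i(p)=F_{i-1}(F_i(p-1))\ge F_{n-31}(m).\qquad\square$$

We turn to the decision problem. For $i\ge3$, the class $\mathbf F_i$ consists of the problems solvable in time $F_i$ composed with a function of lower level. The class ACKERMANN consists of those solvable in time $F_t(t)$, with $t$ primitive recursive in the input size [Schmitz, 2016].

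Reachability of the target in reset machines is ACKERMANN-hard [Schnoebelen, 2010], and it is $\mathbf F_d$-hard with $d\ge4$ counters [Schmitz, 2019]. The second result is stated for lossy counter machines. It transfers by the usual replacement of zero tests with resets, with initial and final counter values handled by extra increments and decrements.

**Theorem 5.7.** *Deciding $b\approx_wb'$ for rational POMDPs and beliefs is ACKERMANN-complete, even with one action, two observations and rewards in $\{0,1\}$. For a fixed number $n\ge33$ of states and arbitrarily many observations, the problem is $\mathbf F_{n-29}$-hard and belongs to $\mathbf F_{n+4}$.*

*Proof.* Let $k$ be the bound of Theorem 4.2. Unfold the belief process from $b$ and $b'$ for $k$ steps in exact arithmetic, and evaluate $\sim_k$ from the leaves upwards. The time is elementary in $k$ and the input size, which gives both upper bounds. Corollary 5.5 is an exponential-time reduction, and gives the lower bound for fixed $n$.

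For two observations we use a simpler system, driven by a single sign $\sigma$. We may assume that each non-target state of the machine has either exactly one outgoing edge, or two edges that do nothing and lead to distinct states. In the latter case, $\sigma$ chooses the edge. The registers are $h,x_1,\dots,x_d,u,w$, and they are updated as follows.

- A decrement of $x_i$ sets $x_i'=x_i-h$, $u'=\sigma u$ and $w'=\sigma x_i$.
- An increment sets $x_i'=x_i+h$, and a reset sets $x_i'=0$.
- The target loops and sets $w'=u$.
- Unless stated otherwise, $w'=0$ and the other registers are unchanged.

To obtain a linear system, keep one copy of the registers for each of the $Q$ control states, with all but the current copy equal to zero. Add a label register holding $Qw+qh$, where $q\in\{1,\dots,Q\}$ is the current state.

For a machine configuration and an integer $w$, consider the pair of vectors with $h=1$ and $u=\pm1$. The pairs whose configurations cannot reach the target, together with singletons elsewhere, are the classes of a bisimulation. Indeed, equal signs lead to such a pair again, except at a blocked decrement, where opposite signs lead to equal vectors.

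If the target can be reached, the pair is not bisimilar, by induction on the distance. At the target, the next labels differ. Elsewhere, equal signs give equal next labels, and the two successors of each vector either coincide or have different labels. Bisimilarity would therefore pass to the next pair along a shortest run.

Lemma 5.2 completes the reduction. $\square$

## 6 Discussion and Future Work

With full observability, refining by whole trajectories takes at most about half as many rounds as there are states, and this is exact. With partial observability, the refinement still terminates uniformly over all beliefs, but each additional hidden state costs asymptotically one level of the Ackermann hierarchy. Theorem 4.2 also bounds one-step refinement, so using whole trajectories saves at most a constant number of levels in the worst case.

Theorem 5.7 sharpens the separation that Castro *et al.* found between their two belief bisimilarities. The strong relation matches successors by observation and is decidable in polynomial time. The weak relation allows successors of different observations to be matched, and this freedom alone makes it Ackermann-complete.

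We have located the level of $N(n,m)$ only up to an additive constant: 35 levels separate the bounds of Theorem 5.6. Closing this gap, and finding the complexity for very small $n$, remain open. Our lower bounds concern exact equivalence, and the differences they rely on shrink at every step. They do not rule out efficient approximation of discounted bisimulation metrics.
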